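\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{teo}{Theorem}
\newtheorem{defi}{Definition}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Regional eradication of an age-structured population with diffusion and logistic term: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Ani\c{t}a, Ani\c{t}a, Capasso and Mo\c{s}neagu on the eradication of an age-structured pest with diffusion and logistic mortality. The habitat is bounded and isolated, the life span is finite, the natural vital rates depend on age only, and a bounded, age-independent effort acts in a subregion $\omega$. The theorem compares a principal eigenvalue $\lambda_1^\omega$ with the Lotka exponent $r^*$: eradicability requires $\lambda_1^\omega\geq r^*$, and the maximal effort gives exponential decay if $\lambda_1^\omega>r^*$. We prove the first assertion by one integration by parts, and the second by one scalar inequality for the birth rate. No renewal theorem, comparison theorem for age-structured systems or earlier stabilization result is needed. A short additional argument shows that the population is also eradicable when $\lambda_1^\omega=r^*$.
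\end{abstract}

\noindent
\textbf{Keywords} Age-structured populations; diffusion; regional control; eradicability; reproductive value.

\section{Introduction}

The extinction of age-structured populations with diffusion has been studied for a long time (see e.g. \cite{anita}, \cite{langlais}), and more recently by semigroup and spectral methods (\cite{KPZ}, \cite{walker}). L.-I.~Ani\c{t}a, S.~Ani\c{t}a, V.~Capasso and A.-M.~Mo\c{s}neagu \cite{AACM} asked when extinction can be forced by harvesting in only a part of the habitat. Their answer, \cite[Theorem 4]{AACM}, is the new theorem of that paper, whose theorems on optimal harvesting are recalled from earlier work. Our aim is to give it a simpler proof.

Let $\Omega\subset\mathbb{R}^2$ be a bounded domain with smooth boundary, let $\omega\subset\Omega$ be a subregion with characteristic function $\chi_\omega$, and let $d,A,L\in(0,+\infty)$. The density $y(x,a,t)$ at position $x\in\Omega$, age $a\in(0,A)$ and time $t>0$ obeys
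\begin{equation}\label{model}
\left\{\begin{array}{ll}
\partial_ty+\partial_ay+\mu(a)y-d\Delta y=-\mathcal{M}(P(x,t))y-\chi_\omega(x)u(x,t)y, & x\in\Omega\\
\partial_\nu y(x,a,t)=0, & x\in\partial\Omega\\
y(x,0,t)=B(x,t), & x\in\Omega\\
y(x,a,0)=y_0(x,a), & x\in\Omega,
\end{array}\right.
\end{equation}
where the total density and the birth rate are
$$P(x,t)=\int_0^Ay(x,a,t)\,da,\qquad B(x,t)=\int_0^A\beta(a)y(x,a,t)\,da .$$
A measurable effort $u$ is called admissible if $0\leq u\leq L$ a.e. The hypotheses are those of \cite{AACM}:
\begin{description}
\item[(H1)] $\beta\in C([0,A])$, $\beta\geq0$, $\beta\not\equiv0$;
\item[(H2)] $\mu\in C([0,A))$, $\mu\geq0$, $\int_0^A\mu(a)\,da=+\infty$;
\item[(H3)] $y_0\in L^\infty(\Omega\times(0,A))$, $y_0\geq0$ a.e.;
\item[(H4)] $\mathcal{M}\in C^1([0,+\infty))$, $\mathcal{M}(0)=0$, $\mathcal{M}'>0$ on $(0,+\infty)$, $\mathcal{M}(+\infty)=+\infty$.
\end{description}
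(The condition $\beta\not\equiv0$ is implicit in \cite{AACM}, since the number $r^*$ below does not exist without it.)

Solutions are understood in the usual sense (see \cite{anita}): along almost every characteristic line $t-a=\mathrm{const}$, $y$ solves the corresponding parabolic Neumann problem, starting from $y_0$ or from $B$. As in \cite{AACM}, the well-posedness of \eqref{model} is part of the setting. The solution $y=y^u$ is nonnegative and bounded on bounded time intervals.\footnote{For completeness, here is the bound for a nonnegative $L^2$ solution. Let $S(t)$ be the Neumann semigroup of $d\Delta$ and $k=\|\beta\|_\infty$. Along characteristics $y$ is a subsolution of the heat equation, so $B(t)\leq kA\|y_0\|_\infty+k\int_0^tS(t-s)B(s)\,ds$. The function $g(t)=kA\|y_0\|_\infty e^{kt}$ satisfies this with equality. Gronwall's lemma for $\|(B-g)^+(t)\|_{L^2(\Omega)}$ gives $B\leq g$, hence $y\leq\max\{\|y_0\|_\infty,g(t)\}$.}

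\begin{defi}
The population is eradicable if, for each $y_0$ as in (H3), some admissible $u$ yields $\|y^u(\cdot,\cdot,t)\|_{L^\infty(\Omega\times(0,A))}\to0$ as $t\to+\infty$.
\end{defi}

Put
$$\pi(a)=e^{-\int_0^a\mu(\tau)d\tau},\qquad R(r)=\int_0^A\beta(a)\pi(a)e^{-ra}\,da .$$
The function $R$ is continuous and decreases strictly from $+\infty$ to $0$. The Lotka exponent $r^*$ is the root of $R(r)=1$. Let $\lambda_1^\omega$ be the principal eigenvalue of
\begin{equation}\label{eig}
\left\{\begin{array}{ll}
-d\Delta\phi+L\chi_\omega\phi=\lambda\phi, & x\in\Omega\\
\partial_\nu\phi=0, & x\in\partial\Omega .
\end{array}\right.
\end{equation}
We shall use two classical facts, neither of which involves age structure.
\begin{description}
\item[(F1)] $\lambda_1^\omega$ has an eigenfunction $\phi\in H^2(\Omega)\cap C(\overline\Omega)$ which is positive on $\overline\Omega$ (see e.g. \cite[Appendix]{ACD}). We normalize it by $\min\phi=1$.
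\item[(F2)] (Weak maximum principle.) If $\partial_sw-d\Delta w+cw\leq0$ with a bounded $c\geq0$, $\partial_\nu w=0$ and $w(\cdot,0)\leq0$, then $w\leq0$. (Multiply by $w^+$ and integrate.)
\end{description}

The proof in \cite{AACM} separates the variables, which produces an auxiliary age-structured problem and an auxiliary nonlinear parabolic problem. For necessity it refers to an earlier paper for a stabilizability condition on the parabolic problem. For sufficiency it applies the comparison theorem for age-structured systems twice, and then quotes the theorem on the large-time convergence of solutions of the Lotka--McKendrick equation. The proof below needs none of these results and no auxiliary evolution problem. It works on \eqref{model} itself, using only (F1) and (F2).

The devices we combine are known. The weight $v$ below is Fisher's reproductive value \cite{fisher}, and testing a structured model against a dual eigenfunction is the starting point of the relative entropy method of Michel, Mischler and Perthame \cite{MMP}. The barrier $e^{-\lambda t}\phi$ is standard, and serves in \cite{ACD} for regional control without age structure. Exponentially weighted supremum norms are equally standard for Volterra equations. The closest argument to our sufficiency proof that we know is in \cite[Theorem 5.1]{AKTRW}, where the births in a model without diffusion or control are bounded by their own past values. Extinction at the threshold is obtained there too, and in \cite{KPZ} for a different diffusive model.

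Section 2 contains the whole proof of the theorem of \cite{AACM}. Section 3 is a supplement on the case $\lambda_1^\omega=r^*$, which that theorem leaves undecided.

\section{A direct proof of the eradicability conditions}

\begin{teo}[{\cite[Theorem 4]{AACM}}]\label{main}
Assume (H1)--(H4).

(i) Eradicability implies $\lambda_1^\omega\geq r^*$.

(ii) For each $y_0$ there is a constant $C$ such that the solution with $u\equiv L$ satisfies
\begin{equation}\label{decay}
\|y^L(\cdot,\cdot,t)\|_{L^\infty(\Omega\times(0,A))}\leq Ce^{-(\lambda_1^\omega-r^*)t},\qquad t\geq0 .
\end{equation}
In particular, if $\lambda_1^\omega>r^*$, this effort eradicates the population exponentially fast.
\end{teo}

\begin{proof}
Write $\lambda=\lambda_1^\omega$.

(i) Define
$$v(a)=\int_a^A\beta(s)e^{-\int_a^s(\mu(\tau)+r^*)d\tau}ds,\qquad
W(t)=\int_0^A\!\!\int_\Omega v(a)\phi(x)y(x,a,t)\,dx\,da .$$
The function $v$ is nonnegative and bounded, and
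$$v'=(\mu+r^*)v-\beta,\qquad v(0)=R(r^*)=1,\qquad v(A-)=0 .$$
Let $q(a,t)=\int_\Omega\phi y\,dx$. By \eqref{model}, \eqref{eig} and Green's formula, along almost every characteristic
$$(\partial_t+\partial_a)(vq)=-\beta q+\int_\Omega\big[r^*-\lambda+\chi_\omega(L-u)-\mathcal{M}(P)\big]v\phi y\,dx .$$
Integrate this over $(0,A)\times(0,t)$, where the right-hand side is bounded. The product $vq$ vanishes at $a=A$ and equals $\int_0^A\beta q\,da$ at $a=0$, so the birth terms on the two sides cancel. Hence $W$ is locally absolutely continuous and
\begin{equation}\label{W}
W'(t)=\int_0^A\!\!\int_\Omega\big[r^*-\lambda+\chi_\omega(L-u)-\mathcal{M}(P)\big]v\phi y\,dx\,da .
\end{equation}

Take $y_0\equiv1$ and an admissible $u$ which drives $y$ to zero. Then $W(0)>0$, while $W(t)$ and $m(t)=\|\mathcal{M}(P(\cdot,t))\|_{L^\infty(\Omega)}$ both tend to $0$. Since $u\leq L$, \eqref{W} gives $W'\geq(r^*-\lambda-m)W$, so
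$$W(t)\geq W(0)\exp\int_0^t\big(r^*-\lambda-m(s)\big)\,ds .$$
If $\lambda<r^*$, the right-hand side tends to $+\infty$, a contradiction.

\medskip
(ii) Let $u\equiv L$ and $b(t)=\|B(\cdot,t)/\phi\|_{L^\infty(\Omega)}$. For almost every birth time $s>0$, the function $w(x,a)=y(x,a,s+a)-b(s)\pi(a)e^{-\lambda a}\phi(x)$ satisfies
$$\partial_aw-d\Delta w+(\mu+L\chi_\omega)w=-\mathcal{M}(P)y\leq0,\qquad\partial_\nu w=0,\qquad w(\cdot,0)\leq0 .$$
By (F2), applied on compact subintervals of $[0,A)$,
\begin{equation}\label{cohort}
y(x,a,t)\leq b(t-a)\pi(a)e^{-\lambda a}\phi(x)\qquad\text{a.e. where } a<t .
\end{equation}
For $t>A$ this covers all ages. Multiplying by $\beta$ and integrating in $a$, we get
\begin{equation}\label{renewal}
b(t)\leq\int_0^A\beta(a)\pi(a)e^{-\lambda a}b(t-a)\,da\qquad\text{for a.e. } t>A .
\end{equation}

Fix $\gamma<\lambda-r^*$ and set $N(T)=\esssup_{0<t<T}e^{\gamma t}b(t)$, which is finite. For $T>A$, \eqref{renewal} gives
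$$N(T)\leq\max\{N(A),\,R(\lambda-\gamma)N(T)\}.$$
Since $R(\lambda-\gamma)<1$, this forces
$$N(T)\leq N(A)\leq K:=\esssup_{0<t<A}e^{(\lambda-r^*)t}b(t).$$
Letting $T\to+\infty$ and $\gamma\uparrow\lambda-r^*$, we obtain $b(t)\leq Ke^{-(\lambda-r^*)t}$ for a.e. $t>0$. Now \eqref{cohort} yields \eqref{decay} for $t>A$, and for $t\leq A$ the solution is bounded.
\end{proof}

Of (H4), this proof used only that $\mathcal{M}$ is continuous and nonnegative, with $\mathcal{M}(0)=0$.

\section{Eradicating the population in the critical case}

Suppose that $\lambda_1^\omega=r^*$. If $\mathcal{M}$ were identically zero, \eqref{W} would make $W$ nondecreasing for every admissible effort, and eradication would fail. The logistic term reverses this conclusion. To see it we need one more classical fact (see \cite{davies}).
\begin{description}
\item[(F3)] For each $\delta>0$, the Neumann semigroup $S$ of $d\Delta$ satisfies $\|S(\delta)f\|_{L^\infty(\Omega)}\leq c_\delta\|f\|_{L^1(\Omega)}$ with some constant $c_\delta$.
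\end{description}

\begin{teo}
Assume (H1)--(H4). The population is eradicable if and only if $\lambda_1^\omega\geq r^*$, and in that case $u\equiv L$ eradicates it for every $y_0$.
\end{teo}

\begin{proof}
By Theorem \ref{main} it remains to consider $\lambda_1^\omega=r^*$ and $u\equiv L$. Then $y\leq C$ for all times, by \eqref{decay}.

We first show that $W(t)\to0$. Let $V(x,t)=\int_0^Avy\,da$, so that $0\leq V\leq\|v\|_\infty P$. For every $\varepsilon>0$,
$$\mathcal{M}(P)V\geq\mathcal{M}(\varepsilon)\big(V-\varepsilon\|v\|_\infty\big).$$
Indeed, where $P\geq\varepsilon$ this follows from the monotonicity of $\mathcal{M}$, and elsewhere the right-hand side is negative. By \eqref{W},
$$W'=-\int_\Omega\mathcal{M}(P)V\phi\,dx\leq-\mathcal{M}(\varepsilon)\Big(W-\varepsilon\|v\|_\infty\int_\Omega\phi\,dx\Big).$$
As $\mathcal{M}(\varepsilon)>0$, we have $\limsup_{t\to+\infty}W(t)\leq\varepsilon\|v\|_\infty\int_\Omega\phi\,dx$, and $\varepsilon$ is arbitrary.

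We now pass to uniform convergence. Let $a_1\in(0,A]$ be the largest point of the support of $\beta$, and let $0<\delta<a_1$. The function $v$ is continuous and positive on $[0,a_1)$, so $v\geq\kappa_\delta>0$ on $[0,a_1-\delta]$. For $a,t>\delta$, (F2) along the characteristics and (F3) give
$$y(\cdot,a,t)\leq S(\delta)y(\cdot,a-\delta,t-\delta)\leq c_\delta\int_\Omega y(x,a-\delta,t-\delta)\,dx .$$
Split the integral defining $B$ into the ages $(0,\delta)$ and $(\delta,a_1)$. Since $\phi\geq1$, we find
$$b(t)\leq\|B(\cdot,t)\|_{L^\infty(\Omega)}\leq\|\beta\|_\infty\Big(C\delta+\frac{c_\delta}{\kappa_\delta}W(t-\delta)\Big).$$
Letting $t\to+\infty$ and then $\delta\to0$ shows that $b(t)\to0$. By \eqref{cohort}, $y(\cdot,\cdot,t)\to0$ in $L^\infty(\Omega\times(0,A))$.
\end{proof}

\end{document}
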